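# Valadier's formula for a solid cone with a bounded base forces reflexivity or a copy of ℓ₁

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Valadier's formula $y^*\circ\partial^{\le}\nu(\bar z)=\partial(y^*\circ\nu)(\bar z)$ for continuous vector-valued norms $\nu$. The formula is known to hold when the ordering cone has a weakly compact base. Our first objective is a converse. Let $Y$ be a Banach space containing no copy of $\ell_1$, and let $\Theta\subseteq Y$ be a closed convex cone with a bounded base and nonempty relative interior. If the base is not weakly compact, then the formula fails for some continuous $\Theta$-valued norm on $\ell_2$ and some strictly positive $y^*$. The second objective is to show that this converse is false in every Banach space containing $\ell_1$. The third objective concerns vector-valued approximation. The optimality condition that Bao and Tammer state in reflexive spaces fails for every solid closed convex cone with a bounded base in every nonreflexive Asplund image space.

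**Key Words:** Vector-valued norms; Subdifferentials; Ordering cones; Weak compactness; Approximation problems.

**Mathematics subject classifications:** 90C29, 90C48, 46B10, 46B40

# 1 Introduction

In this paper, we ask how far the assumptions on the image space can be relaxed in the optimality condition of Bao and Tammer [1, Theorem 5.3] for vector-valued approximation problems. The general multiplier rules of [1] are formulated in Asplund spaces. For approximation problems, however, the spaces are assumed to be reflexive and the ordering cone to have a weakly compact base. These assumptions enter through the formula

$$y^*\circ\partial^{\le}\nu(\bar z)=\partial(y^*\circ\nu)(\bar z) \tag{1}$$

for a vector-valued norm $\nu$ and a positive functional $y^*$; see [1, Lemma 5.1]. It represents scalar subgradients by linear operators.

Formula (1) goes back to Valadier [19] for vector lattices and to Zowe [20] for more general ordered spaces; see also Borwein [2] and Jahn [12]. Earlier multiplier rules for vector-valued approximation are given in [6, 7]. The existence of operator subgradients does not require weak compactness, as Fel'dman [9] and Borwein [3] showed. The closest converse known to us is due to Németh [15], who characterized the ordered spaces in which convex operators are directionally differentiable. Every closed convex cone with a bounded base in a Banach space has both of these properties. So these results do not decide whether such a cone satisfies (1).

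We decide this for every cone with a bounded base and nonempty relative interior in a space without a copy of $\ell_1$, and hence in every Asplund space. Formula (1) holds for all continuous vector-valued norms and all positive functionals if and only if the base is weakly compact. The cone is given in advance, and only the norm and the functional are constructed. The restriction on the space is exact, since the cone $\{(t,x)\in\mathbb R\times\ell_1\mid t\ge\|x\|_1\}$ satisfies (1).

The proof has two parts. The first builds a vector-valued norm from a minimizing sequence of a positive functional and a lower bound of that sequence. The second finds a suitable functional and lower bound in the given cone. It combines a randomized form of Simons' proof of James' theorem with Bourgain's small combinations of slices, applied to the subdifferential of Gerstewitz' functional.

Section 2 collects definitions and known tools. Section 3 constructs the norm, and Section 4 contains the characterizations. Section 5 treats approximation problems, and Section 6 gives conclusions.

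# 2 Preliminaries

## 2.1 Ordering cones and vector-valued norms

Let $Y$ be a real Banach space, and let $\mathbb B$ and $\mathbb B^*$ be the closed unit balls of $Y$ and $Y^*$. Let $\Theta\ne\{0\}$ be a closed convex cone in $Y$. We write $y_1\le y_2$ if $y_2-y_1\in\Theta$. Order intervals are denoted by $[y_1,y_2]$ and the positive polar cone by $\Theta^+$. A functional is *strictly positive* if it takes positive values on $\Theta\setminus\{0\}$. The cone is *solid* if $\operatorname{int}\Theta\neq\emptyset$. Its interior relative to its closed linear span is denoted by $\operatorname{ri}\Theta$.

**Throughout the paper, $\Theta$ has a bounded base.** Equivalently, there is $e^*\in Y^*$ with

$$\forall y\in\Theta:\ \|y\|\le e^*(y).$$

We put $B:=\{y\in\Theta\mid e^*(y)=1\}\subseteq\mathbb B$. Whether $B$ is weakly compact does not depend on the choice of $e^*$. The cone is pointed. It has the Daniell property, because decreasing nets with a lower bound are Cauchy. The identity $2y=(v+y)-(v-y)$ gives

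$$-v\le y\le v\ \Longrightarrow\ \|y\|\le e^*(v). \tag{2}$$

If $\mathbf k\in\operatorname{int}\Theta$, we put

$$K:=\{f\in\Theta^+\mid f(\mathbf k)=1\}.$$

This weak* compact convex set is the subdifferential at the origin of Gerstewitz' functional $\varphi_{\Theta,\mathbf k}$; see [1, Lemma 2.5]. We have $\Theta^+=\mathbb R_+K$. Hence $y\ge0$ if and only if $f(y)\ge0$ for all $f\in K$.

A *vector-valued norm* on a linear space $Z$ is a mapping $\nu:Z\to\Theta$ that vanishes only at the origin and satisfies $\nu(\lambda z)=|\lambda|\nu(z)$ and $\nu(z+z')\le\nu(z)+\nu(z')$. For a Banach space $Z$, its subdifferential is

$$\partial^{\le}\nu(\bar z):=\{T\in L(Z,Y)\mid T\bar z=\nu(\bar z)\ \wedge\ \forall z\in Z:\ Tz\le\nu(z)\}.$$

If $\nu$ is continuous, then every linear $T\le\nu$ is continuous by (2).

**Definition 2.1. (Valadier property).** The cone $\Theta$ has the VALADIER PROPERTY if (1) holds for every Banach space $Z$, every continuous vector-valued norm $\nu:Z\to\Theta$, every $\bar z\in Z$ and every $y^*\in\Theta^+$.

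The inclusion "$\subseteq$" in (1) is obvious. In finite dimensions, the reverse inclusion follows by iterating directional derivatives, as in [3, 9].

**Lemma 2.2. (finite-dimensional subspaces).** Let $\nu,\bar z,y^*$ be as in Definition 2.1, and let $x^*\in\partial(y^*\circ\nu)(\bar z)$. For every finite-dimensional subspace $E\ni\bar z$, there is a linear $T_E:E\to Y$ with $T_E\le\nu|_E$, $T_E\bar z=\nu(\bar z)$ and $y^*\circ T_E=x^*|_E$.

*Proof.* By the Daniell property, a sublinear $P:E\to Y$ has directional derivatives. The mapping $P'(z;\cdot)$ is sublinear, is dominated by $P$, and satisfies $P'(z;\pm z)=\pm P(z)$. Since $\Theta$ is pointed, its sublinear minorants take the same values at $\pm z$.

Given a basis $z_1,\dots,z_m$ of $E$, put $P_0:=\nu'(\bar z;\cdot)|_E$ and $P_i:=P_{i-1}'(z_i;\cdot)$. Then $P_m$ is odd on the basis vectors and hence linear. Moreover, $P_m\le\nu|_E$ and $P_m\bar z=\nu(\bar z)$.

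The functional $y^*\circ P_m$ is the point of the compact convex set $\partial(y^*\circ\nu|_E)(\bar z)$ obtained by maximizing $z_1,\dots,z_m$ successively. Every extreme point of this set arises from some basis in this way. By Minkowski's theorem, $x^*|_E$ is a convex combination of extreme points. The corresponding combination of operators is the required $T_E$. $\square$

## 2.2 Tools from Banach space theory

A *slice* of a weak* compact convex set $C\subseteq Y^*$ is a nonempty set $\{f\in C\mid f(x)>\alpha\}$ with $x\in Y$ and $\alpha\in\mathbb R$. A *combination of slices* is a finite Minkowski sum $\sum_i\lambda_iS_i$ of slices with $\lambda_i>0$ and $\sum_i\lambda_i=1$.

**Lemma 2.3. (Bourgain [5]; see [10] for (a) and (b), and [17] for (c)).** Let $C\subseteq Y^*$ be nonempty, convex and weak* compact.

(a) Every nonempty relatively weak* open subset of $C$ contains a combination of slices of $C$.

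(b) If $Y$ contains no isomorphic copy of $\ell_1$, then $C$ has combinations of slices of arbitrarily small norm diameter.

(c) If $Y$ contains no isomorphic copy of $\ell_1$, then for every bounded sequence $(d_j)$ in $Y^*$ there is a weak* convergent sequence $f_j\in\operatorname{co}\{d_i\mid i\ge j\}$.

**Lemma 2.4. (Simons' inequality [18]).** Let $(F_j)$ be a uniformly bounded sequence of real functions on a set $C$. Assume that $\sum_{j=1}^\infty\lambda_jF_j$ attains its supremum on $C$ whenever $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. Then

$$\sup_C\,\limsup_{j}F_j\ \ge\ \inf\Big\{\sup_CF\ \Big|\ F\in\operatorname{co}\{F_j\mid j\ge1\}\Big\}.$$

# 3 Construction of a vector-valued norm

In this section, we build a norm from a sequence in $\Theta$. If (1) holds for this norm, then a lower bound of the sequence is dominated by an element with special decompositions.

**Theorem 3.1. (norms generated by sequences).** Let $y^*\in\Theta^+$, $u\in\Theta\setminus\{0\}$ and $b,y_1,y_2,\ldots\in Y$ satisfy

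$$y^*(b)\le0,\qquad -u\le b\le y_n,\qquad 0\le y_n\le u\qquad(n\ge1).$$

Then there are a continuous vector-valued norm $\nu:\ell_2\to\Theta$ and $x^*\in\partial(y^*\circ\nu)(0)$ with the following property. If $x^*\in y^*\circ\partial^{\le}\nu(0)$, then there are $y\ge b$ and $a_n,a_n'\in[0,65nu]$ such that

$$y=a_n'-a_n,\qquad y^*(a_n)=y^*(a_n')=12n\,y^*(y_n)\qquad(n\ge1). \tag{3}$$

*Proof.* Let $Z_0$ be the space of finitely supported sequences $z=(z_n)_{n\ge0}$, with unit vectors $\delta_n$ and nonnegative orthant $Z_+$. Write $z=(t,w)$ with $t=z_0$ and $w=(z_n)_{n\ge1}$. Put $s(w):=\sum_{n\ge1}w_n$ and $\sigma(z):=t+s(w)$.

*Step 1: an auxiliary mapping.* Let $\eta_n:=2^{-n-2}$, so that $\sum_{n\ge1}\eta_n=1/4$. For $r,v\ge0$, define

$$\psi_n(r,v):=\int_{\eta_n}^1(v-\lambda r)_+\,\frac{d\lambda}{\lambda}.$$

This function is sublinear in $(r,v)$ and nondecreasing in $v$. It satisfies $0\le\psi_n(r,v)\le(n+2)v$. For $r>0$ and $v\le r$, its derivative in $r$ is $-(v/r-\eta_n)_+$. Hence

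$$\Psi(r,w):=4\sum_{n\ge1}\psi_n(r,w_n)\,y_n\qquad(r\ge0,\ w\ge0)$$

is sublinear, $\Theta$-valued and nondecreasing in $w$. For $0<s(w)\le r$, we have

$$-\partial_r\Psi(r,w)=\sum_n\mu_ny_n,\qquad \mu_n:=4\Big(\frac{w_n}{r}-\eta_n\Big)_+.$$

The sum $\mu:=\sum_n\mu_n$ satisfies $4s(w)/r-1\le\mu\le4$. In particular, $\sum_n\mu_ny_n\le4u$. If also $r\le2s(w)$, then $\mu\ge1$ and

$$\sum_n\mu_ny_n\ge\mu^{-1}\sum_n\mu_ny_n\ge b.$$

Integration in $r$ gives

$$\Psi(r,w)-\Psi(r',w)\le4(r'-r)u\qquad\text{if } s(w)\le r\le r', \tag{4}$$

$$\Psi(r,w)-\Psi(r',w)\ge(r'-r)b\qquad\text{if } s(w)\le r\le r'\le2s(w). \tag{5}$$

Both inequalities also hold for $w=0$.

*Step 2: a sublinear mapping on $Z_+$.* Define the positively homogeneous mappings

$$\rho(z):=\min\{\sigma(z),2s(w)\},\qquad P(z):=\Psi(\rho(z),w)+(\rho(z)-\sigma(z))\,b.$$

Since $\rho\le\sigma$ and $y^*(b)\le0$, we have $y^*\circ P\ge0$ on $Z_+$.

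Let $z,z'\in Z_+$ and $r:=\rho(z)+\rho(z')$. Then

$$s(w+w')\le r\le\rho(z+z')\le2s(w+w').$$

By (5) and the sublinearity of $\Psi$,

$$\begin{aligned}
\Psi(\rho(z+z'),w+w')+\rho(z+z')b&\le\Psi(r,w+w')+rb\\
&\le\Psi(\rho(z),w)+\Psi(\rho(z'),w')+rb.
\end{aligned}$$

Subtracting $\sigma(z+z')b$ shows that $P$ is subadditive.

Now let $z,z'-z\in Z_+$ and $\Delta:=\sigma(z'-z)$. Then $0\le\rho(z')-\rho(z)\le2\Delta$, and (4) gives

$$\Psi(\rho(z'),w')\ge\Psi(\rho(z'),w)\ge\Psi(\rho(z),w)-8\Delta u.$$

The values of $\rho-\sigma$ at $z$ and $z'$ differ by at most $\Delta$, and $-u\le b\le u$. Therefore

$$P(z')\ge P(z)-9\Delta u. \tag{6}$$

*Step 3: the norm.* By (6), the sublinear mapping $P+10\sigma(\cdot)u$ is nondecreasing on $Z_+$ and dominates $\sigma(\cdot)u$. Consequently,

$$\nu(z):=P(|z|)+10\,\sigma(|z|)\,u$$

is a vector-valued norm on $Z_0$, and $\nu(z)\ge\sigma(|z|)u$. Directly from the definitions,

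$$P(\delta_0)=-b,\qquad P(\delta_n)\le12n\,y_n,\qquad P(\delta_0+\delta_n)\le12n\,y_n\qquad(n\ge1). \tag{7}$$

Thus $\nu(\delta_0)\le11u$ and $\nu(\delta_n)\le22nu$ for $n\ge1$. It follows that

$$\pm(\nu(z)-\nu(z'))\le\nu(z-z')\le22\sum_{n\ge0}(n+1)|z_n-z_n'|\,u.$$

Let $Z$ be the completion of $Z_0$ under the norm $\big(\sum_n(n+1)^4z_n^2\big)^{1/2}$. It is isometric to $\ell_2$. By (2) and the Cauchy–Schwarz inequality, $\nu$ and $\sigma$ are Lipschitz for this norm, so they extend to $Z$. The inequality $\nu(z)\ge\sigma(|z|)u$ persists. Hence the extension is a continuous vector-valued norm.

Put $x^*:=10y^*(u)\sigma$. Since $y^*\circ P\ge0$ on $Z_+$, we have $x^*\le y^*\circ\nu$. This means that $x^*\in\partial(y^*\circ\nu)(0)$.

*Step 4: the decompositions.* Suppose that $T\in\partial^{\le}\nu(0)$ and $y^*\circ T=x^*$. The operator $R:=T-10\sigma(\cdot)u$ satisfies $y^*\circ R=0$ and $R\le P$ on $Z_+$. Put

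$$y:=-R\delta_0,\qquad a_n:=12n\,y_n-R\delta_n,\qquad a_n':=12n\,y_n-R(\delta_0+\delta_n).$$

Then (3) holds, and (7) gives $y\ge b$ and $a_n,a_n'\ge0$. From $-Tz\le\nu(z)$, we get $-R\delta_0\le21u$ and $-R\delta_n\le32nu$. Hence $a_n,a_n'\le65nu$. $\square$

Let us first apply the theorem to a concrete cone.

**Example 3.2. (the norm cone over $c_0$).** Let $Y=\mathbb R\times c_0$ and $\Theta=\{(t,x)\mid t\ge\|x\|_\infty\}$. Put $v_j(t,x):=t-x_j$ and

$$y^*:=\sum_{j\ge1}2^{-j}v_j,\qquad y_n:=(1,\mathbf 1_{\{1,\dots,n\}}),\qquad b:=(0,\mathbf 1_{\{1\}}),\qquad u:=(2,0).$$

The assumptions of Theorem 3.1 hold, and $y^*(y_n)=2^{-n}$. Since $0\le v_j\le2^jy^*$ on $\Theta$, condition (3) forces $v_j(y)=0$ for every $j$. Thus the $c_0$-component of $y$ is constant and equal to its first component, so $y=0$. But $b\le0$ is false. Hence $\Theta$ does not have the Valadier property.

# 4 Characterizations of the Valadier property

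To treat an arbitrary cone, we need substitutes for the functionals $v_j$ and $y^*$ of Example 3.2. The next two lemmas provide them.

**Lemma 4.1. (sequences in small combinations of slices).** Let $Y$ be nonreflexive and contain no copy of $\ell_1$, and let $\mathbf k\in\operatorname{int}\Theta$. Then there are $f_1,f_2,\ldots$ and $f_\infty$ in $K$ such that:

(i) each $f_j$ belongs to a combination of slices of $K$ of diameter less than $1/j$;

(ii) $f_j\to f_\infty$ in the weak* topology;

(iii) $f_\infty$ has positive norm distance from $\operatorname{co}\{f_j\mid j\ge1\}$.

*Proof.* We equip $K$ with the weak* topology. Let $D_j$ be the union of all combinations of slices of $K$ of diameter less than $1/j$. The sets $D_j$ are convex and decrease with $j$.

We first show that $D_j$ is dense in $K$. By separation, it suffices to show that $D_j$ meets each slice $S=\{f\in K\mid f(x)>\alpha\}$. Lemma 2.3(b) gives a combination $\sum_i\lambda_iS_i$ of slices of $C:=\{f\in K\mid f(x)\ge\alpha\}$ of diameter less than $1/j$. Since $S$ is dense in $C$, each $S_i\cap S$ is a nonempty open subset of $K$. By Lemma 2.3(a), it contains a combination $W_i$ of slices of $K$. Then $\sum_i\lambda_iW_i\subseteq S\cap D_j$.

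The set $K$ is not weakly compact. Indeed, $e^*+\mathbb B^*\subseteq[0,M]\cdot K$ for some $M>0$, and $Y$ is nonreflexive. Hence some $\eta\in Y^{**}$ of norm one is discontinuous on $K$. We claim that, after a possible change of the sign of $\eta$, there are $\bar f\in K$ and $\theta>0$ such that

$$\bar f\in\operatorname{cl}\{d\in D_j\mid\eta(d-\bar f)>\theta\}\qquad\text{for all }j. \tag{8}$$

Otherwise, for each $f\in K$ and $\theta>0$ there would be an open neighborhood $U$ of $f$ and an index $j$ with $|\eta(d-f)|\le\theta$ on $U\cap D_j$. Given $f'\in U$, take the corresponding $U'$ and $j'$. By density, $U\cap U'\cap D_{\max\{j,j'\}}$ is nonempty, so $|\eta(f'-f)|\le2\theta$. Thus $\eta$ would be continuous on $K$. This proves the claim.

Using (8) and Goldstine's theorem alternately, choose $d_j\in D_j$ and $x_j\in\mathbb B$ with $\eta(d_j-\bar f)>\theta$ and

$$|(d_j-\bar f)(x_i)|<1/j\quad(i<j),\qquad(d_i-\bar f)(x_j)>\theta\quad(i\le j).$$

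By Lemma 2.3(c), some sequence $f_j\in\operatorname{co}\{d_i\mid i\ge j\}\subseteq D_j$ converges weak* to a point $f_\infty\in K$. This gives (i) and (ii). Moreover, $f_\infty(x_i)=\bar f(x_i)$ for all $i$. Every $f\in\operatorname{co}\{f_j\mid j\ge1\}$ therefore satisfies $(f-f_\infty)(x_i)>\theta$ for large $i$. This gives (iii). $\square$

Let $h(g):=\sup_{y\in B}g(y)$ be the support function of the base. It is sublinear and 1-Lipschitz on $Y^*$, and so are its directional derivatives $h'(g;\cdot)$. The next proof follows Simons' approach [18] to James' theorem; see [16] for related arguments with convex perturbations. To obtain differentiability as well, we average over a cube, in the spirit of Mankiewicz [13].

**Lemma 4.2. (a James-type result at points of differentiability).** Let $(v_m)$ be a bounded sequence in $Y^*$ with norm-closed linear span $V$. Let $(g_j)$ be a bounded sequence in $V$ such that $h\ge\theta>0$ on $\operatorname{co}\{g_j\mid j\ge1\}$. Then there is $g\in V$ such that $h'(g;\cdot)$ is linear on $V$ and

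$$\limsup_jh'(g;g_j)>0.$$

*Proof.* Call $g\in V$ *smooth* if $h'(g;-v_m)=-h'(g;v_m)$ for all $m$. In this case $h'(g;\cdot)$ is linear on $V$, by sublinearity and continuity.

Let $t_1,t_2,\ldots$ be independent random variables, uniformly distributed on $[-1,1]$. Put $\gamma:=\varepsilon\sum_m2^{-m}t_mv_m$, with $\varepsilon>0$ so small that always $\|\gamma\|\le\theta/3$. The functions $h'(\cdot\,;v)$ are upper semicontinuous and hence Borel. A convex function of one variable is differentiable outside a countable set. By Fubini's theorem, $g+\gamma$ is therefore almost surely smooth for each fixed $g\in V$.

For $g,v\in V$, define

$$\tilde h(v):=\mathbb E\,h(v+\gamma),\qquad\ell_g(v):=\tilde h(g)+\mathbb E\,h'(g+\gamma;v-g).$$

Then $|\tilde h-h|\le\theta/3$ on $V$. Each $\ell_g$ is continuous and affine on $V$, with $\ell_g\le\tilde h$ and $\ell_g(g)=\tilde h(g)$.

Let $C$ be the set of all sums $\sum_{j=1}^\infty\lambda_jg_j$ with $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. The functions $F_j(g):=\ell_g(g_j)$ are uniformly bounded on $C$. For such a sum $v=\sum_j\lambda_jg_j$, we have

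$$\sum_j\lambda_jF_j(g)=\ell_g(v)\le\tilde h(v),$$

with equality at $g=v$. Lemma 2.4 yields

$$\sup_{g\in C}\,\limsup_jF_j(g)\ge2\theta/3. \tag{9}$$

Suppose that the assertion fails. Then $\limsup_jh'(g+\gamma;g_j)\le0$ almost surely, for each $g\in C$. Since $F_j(g)=\ell_g(0)+\mathbb E\,h'(g+\gamma;g_j)$, Fatou's lemma for uniformly bounded functions gives

$$\limsup_jF_j(g)\le\ell_g(0)\le\tilde h(0)\le\theta/3.$$

This contradicts (9). $\square$

**Theorem 4.3. (necessity of a weakly compact base).** Let $Y$ be a Banach space containing no isomorphic copy of $\ell_1$. Let $\Theta\subseteq Y$ be a closed convex cone with a bounded base $B$ and $\operatorname{ri}\Theta\ne\emptyset$. Then the following are equivalent:

(a) $B$ is weakly compact.

(b) $\Theta$ has the Valadier property.

(c) Formula (1) holds at $\bar z=0$ for all continuous vector-valued norms $\nu:\ell_2\to\Theta$ and all strictly positive $y^*\in Y^*$.

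If $\Theta$ is solid, these conditions hold if and only if $Y$ is reflexive.

*Proof.* The implication (a)⇒(b) is essentially the known result, and we include the short argument. Take the operators $T_E$ of Lemma 2.2 and an ultrafilter refining the order filter on the subspaces $E$. For $E\ni z$, the point $T_Ez$ lies in $[-\nu(z),\nu(z)]$, which is weakly compact by (a). The weak limits $Tz:=\lim T_Ez$ define $T\in\partial^{\le}\nu(\bar z)$ with $y^*\circ T=x^*$.

The implication (b)⇒(c) is trivial. The last assertion follows because $B$ is bounded, closed and convex, and because $[0,M]\cdot B$ contains a ball for some $M$ when $\Theta$ is solid.

It remains to show that (c) fails if $B$ is not weakly compact. Every linear $T\le\nu$ takes its values in $\Theta-\Theta$, and functionals on a subspace extend to $Y$. We may therefore replace $Y$ by the closed span of $\Theta$. Then $Y$ is nonreflexive, and $\mathbf k+r\mathbb B\subseteq\Theta$ for some $\mathbf k$ and $r>0$.

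*Step 1: the functional $y^*$.* Take $f_j$ and $f_\infty$ from Lemma 4.1. Since $f(\mathbf k)=1$ on $K$, each slice of $K$ has the form

$$S(x):=\{f\in K\mid f(x)>0\}.$$

Thus we have finite convex combinations

$$f_j=\sum_i\lambda_{ji}f_{ji},\qquad f_{ji}\in S(x_{ji}),\qquad\operatorname{diam}\sum_i\lambda_{ji}S(x_{ji})<1/j. \tag{10}$$

Let $(v_m)$ enumerate $f_\infty$ and all $f_{ji}$, and let $V$ be their closed linear span. Put $g_j:=f_j-f_\infty$.

Every $v\in\operatorname{co}\{g_j\mid j\ge1\}$ vanishes at $\mathbf k$. Rescaling the nonzero points of $\mathbf k+r\mathbb B$ into $B$ gives

$$h(v)\ge\frac{r\|v\|}{e^*(\mathbf k)+r\|e^*\|}.$$

By Lemma 4.1(iii), the right-hand side is bounded away from zero. Lemma 4.2 provides $g\in V$ such that $\xi:=h'(g;\cdot)|_V$ is linear and

$$\limsup_j\xi(g_j)>0. \tag{11}$$

Put $y^*:=h(g)e^*-g$. Then $y^*\in\Theta^+$ and $\inf_By^*=0$.

*Step 2: elements on which $y^*$ is small.* Choose a decreasing sequence $\tau_n>0$ such that

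$$h(g\pm\tau_nv_m)\le h(g)\pm\tau_n\xi(v_m)+\tau_n/n^2\qquad(m\le n).$$

For $a\in\Theta$, we have $(g\pm\tau_nv_m)(a)\le h(g\pm\tau_nv_m)\,e^*(a)$. Hence

$$|v_m(a)-\xi(v_m)e^*(a)|\le\frac{y^*(a)}{\tau_n}+\frac{e^*(a)}{n^2}\qquad(a\in\Theta,\ m\le n). \tag{12}$$

We also have, for every $y\in Y$,

$$\big[\,\forall m:\ v_m(y)=\xi(v_m)e^*(y)\,\big]\ \Longrightarrow\ e^*(y)=0. \tag{13}$$

Indeed, the premise gives $\xi(g_j)e^*(y)=g_j(y)\to0$, and (11) applies. By (12) and (13), every $a\in\Theta$ with $y^*(a)=0$ has $e^*(a)=0$. So $y^*$ is strictly positive.

*Step 3: a minimizing sequence and its lower bound.* Choose $y_n\in B$ with

$$y^*(y_n)\le\tau_n/n^2. \tag{14}$$

Since $\tau_n/n^2$ decreases, (14) remains true when $(y_n)$ is replaced by a subsequence. By (12), $v_m(y_n)\to\xi(v_m)$ for each $m$. In particular, $\xi(f_\infty)\ge0$, so (11) gives $\limsup_j\xi(f_j)>0$.

Fix $j$ with $\xi(f_j)>2/j$. Then $f_j(y_n)>2/j$ for large $n$. Since $\|y_n\|\le1$, (10) implies for these $n$ that

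$$\sum_i\lambda_{ji}\inf_{f\in S(x_{ji})}f(y_n)\ge1/j.$$

The sum is finite. After passing to a subsequence, we therefore have a single index $i$ such that $f(y_n)\ge1/j$ for all $f\in S(x_{ji})$ and all $n$.

Put $b:=\varepsilon x_{ji}$, with $\varepsilon>0$ so small that $f(b)\le1/j$ on $K$. For $f\in S(x_{ji})$, we have $f(b)\le1/j\le f(y_n)$. For the other $f\in K$, we have $f(b)\le0\le f(y_n)$. Thus

$$b\le y_n\quad(n\ge1),\qquad f_{ji}(b)>0. \tag{15}$$

By (14) and (15), $y^*(b)\le0$.

*Step 4: the contradiction.* Apply Theorem 3.1 with $u$ a large multiple of $\mathbf k$. Suppose that the resulting $x^*$ belongs to $y^*\circ\partial^{\le}\nu(0)$. We obtain $y\ge b$ with the decompositions (3). Applying (12) to $a_n$ and $a_n'$ and using (14), we get

$$|v_m(y)-\xi(v_m)e^*(y)|\le\frac{2\,(12+65e^*(u))}{n}\qquad(n\ge m).$$

Let $n\to\infty$. By (13), $e^*(y)=0$, and so $v_m(y)=0$ for all $m$. In particular, $f_{ji}(y)=0$. But $y\ge b$ and (15) give $f_{ji}(y)>0$. Hence (c) fails. $\square$

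Next, we show that the assumption on $Y$ is exact. The proof uses the additivity of the $\ell_1$-norm that underlies the theory of L-embedded spaces [11].

**Theorem 4.4. (characterization of spaces containing $\ell_1$).** A Banach space $Y$ contains an isomorphic copy of $\ell_1$ if and only if it contains a closed convex cone that has nonempty relative interior, has the Valadier property, and has a bounded base that is not weakly compact.

*Proof.* The "if" part follows from Theorem 4.3. For the converse, note that $\mathbb R\times\ell_1$ is isomorphic to $\ell_1$. In this space, the cone

$$\Theta_1:=\{(t,x)\mid t\ge\|x\|_1\}$$

is solid and has a bounded base that is not weakly compact. The Valadier property passes to images under isomorphic embeddings. So it suffices to verify it for $\Theta_1$.

Let $\nu=(\nu_1,\nu_2):Z\to\Theta_1$ be a continuous vector-valued norm. Up to a positive factor, a nonzero $y^*\in\Theta_1^+$ has the form $y^*(t,x)=t+\langle c,x\rangle$ with $\|c\|_\infty\le1$. Given $x^*\in\partial(y^*\circ\nu)(\bar z)$, take $T_E=(A_E,R_E)$ from Lemma 2.2. For each $z$, the points $T_Ez$ are bounded by (2).

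All limits below are taken along the ultrafilter used in the proof of Theorem 4.3. Let $Rz\in\ell_1$ be the coordinatewise limit of $R_Ez$, and put

$$Az:=\lim A_Ez,\qquad\lambda(z):=\lim\langle c,R_Ez-Rz\rangle.$$

These three mappings are linear. If a bounded family $(q_E)$ in $\ell_1$ tends to zero coordinatewise, then

$$\lim\|x-q_E\|_1=\|x\|_1+\lim\|q_E\|_1\qquad(x\in\ell_1).$$

This is clear for finitely supported $x$ and follows in general by density. With $q_E=R_Ez-Rz$, the inequality $T_Ez\le\nu(z)$ gives

$$\nu_1(z)-Az\ge\lim\|\nu_2(z)-R_Ez\|_1\ge\|\nu_2(z)-Rz\|_1+\lambda(z).$$

Thus $T:=(A+\lambda,R)$ satisfies $T\le\nu$. Since $T_E\bar z=\nu(\bar z)$ for all $E$, we have $\lambda(\bar z)=0$ and $T\bar z=\nu(\bar z)$. Finally,

$$y^*(Tz)=\lim y^*(T_Ez)=x^*(z).$$

This proves (1) for $y^*\ne0$. It also shows that $\partial^{\le}\nu(\bar z)\ne\emptyset$, which is (1) for $y^*=0$. $\square$

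**Remark 4.5. (on the assumptions of Theorem 4.3).**

(a) The assumption $\operatorname{ri}\Theta\ne\emptyset$ cannot be omitted. The cone of nonincreasing sequences in $c_0$ has a bounded base, with $e^*(x)=x_1$. This base contains all $\mathbf 1_{\{1,\dots,n\}}$, so it is not weakly compact. The order intervals are norm compact, so the proof of (a)⇒(b) gives the Valadier property.

(b) By Lemma 2.2, the space $\ell_2$ in (c) cannot be replaced by finite-dimensional spaces.

# 5 Application to vector-valued approximation problems

We now show that the optimality condition of [1] itself fails, so that no different proof can extend it. Normal cones $N$, normal coderivatives $D_N^*$ and sequential normal compactness (SNC) are understood as in [1, 14]. We consider the following special case of [1, problem (45)]:

$$\text{minimize }F(x):=G(x)+\nu(x)\quad\text{subject to }x\in\Omega. \tag{16}$$

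Here $G:X\rightrightarrows Y$, the set $\Omega\subseteq X$ is closed, and $\nu:X\to\Theta$ is a continuous vector-valued norm. A pair $(\bar x,\bar y)\in\operatorname{gph}F$ with $\bar x\in\Omega$ is a *minimal solution* if $F(\Omega)\cap(\bar y-\Theta)=\{\bar y\}$. The subdifferential $\partial G$ is the normal coderivative of $x\mapsto G(x)+\Theta$.

Besides reflexivity and a weakly compact base, [1, Theorem 5.3] assumes that $G$ is Lipschitz-like, that $\Theta$ is SNC at $0$, and that some $\mathbf k\in\Theta\setminus\{0\}$ satisfies

$$\big[z^*\in\Theta^+,\ z^*(\mathbf k)=0,\ 0\in D_N^*F(\bar x,\bar y)(z^*)+N(\bar x;\Omega)\big]\Longrightarrow z^*=0. \tag{17}$$

Its conclusion is that there are $z^*\in Y^*$ with $z^*(\mathbf k)=1$ and $T\in\partial^{\le}\nu(\bar x)$ such that

$$0\in\partial G(\bar x,\bar y-\nu(\bar x))(z^*)+z^*\circ T+N(\bar x;\Omega). \tag{18}$$

**Theorem 5.1. (failure of the optimality condition).** Let $Y$ be an Asplund space. Let $\Theta$ be a closed convex cone with $\operatorname{ri}\Theta\ne\emptyset$ and with a bounded base that is not weakly compact. Then there is a problem (16) with $X=\Omega=\ell_2$ such that:

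(i) $G$ is Lipschitz, and its graph is a closed hyperplane;

(ii) $(0,0)$ is a minimal solution, at which (17) holds for every $\mathbf k\in\Theta\setminus\{0\}$;

(iii) no $z^*\ne0$ and $T\in\partial^{\le}\nu(0)$ satisfy (18) at $(0,0)$.

*Proof.* An Asplund space contains no copy of $\ell_1$. Theorem 4.3 therefore gives $\nu$, a strictly positive $y^*$, and

$$x^*\in\partial(y^*\circ\nu)(0)\setminus\big(y^*\circ\partial^{\le}\nu(0)\big). \tag{19}$$

Put $G(x):=\{y\in Y\mid y^*(y)=-x^*(x)\}$. Then (i) holds. Every $y\in F(x)$ satisfies $y^*(y)=y^*(\nu(x))-x^*(x)\ge0$. Since $y^*$ is strictly positive, $(0,0)$ is a minimal solution.

The graph of $F$ is closed and invariant under translations by $\{0\}\times\ker y^*$. Hence $D_N^*F(0,0)(z^*)\ne\emptyset$ implies $z^*\in\mathbb Ry^*$. As $y^*(\mathbf k)>0$, condition (17) follows.

The graph of $x\mapsto G(x)+\Theta$ is the half-space $\{(x,y)\mid x^*(x)+y^*(y)\ge0\}$. Thus $\partial G(0,0)(z^*)$ equals $\{-\lambda x^*\}$ if $z^*=\lambda y^*$ with $\lambda\ge0$, and is empty otherwise. For $z^*\ne0$, condition (18) therefore gives $y^*\circ T=x^*$, contrary to (19). $\square$

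**Corollary 5.2. (necessity of reflexivity).** Let $Y$ be a nonreflexive Asplund space, and let $\Theta$ be a closed convex cone with a bounded base. Assume either that $\Theta$ is solid, or that $Y$ is weakly compactly generated and $\Theta$ is SNC at $0$. Then the conclusion of [1, Theorem 5.3] fails for a problem that satisfies all its assumptions except the reflexivity of $Y$ and the weak compactness of the base.

*Proof.* A solid convex cone is SNC [14, Proposition 1.25 and Theorem 1.26]. In weakly compactly generated Asplund spaces, closed SNC sets are compactly epi-Lipschitzian [8]. A closed convex cone with the latter property has nonempty relative interior and spans a closed subspace of finite codimension [4].

In both cases, $\Theta$ is therefore solid in a closed subspace of finite codimension. This subspace is nonreflexive, so the base is not weakly compact. Theorem 5.1 applies. $\square$

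For separable $Y$, the condition already fails for best approximation from a hyperplane, that is, with $G\equiv\{0\}$.

**Theorem 5.3. (best approximation from a hyperplane).** Let $Y$ be separable and nonreflexive and contain no copy of $\ell_1$. Let $\Theta$ be a solid closed convex cone with a bounded base. Then there are a separable Hilbert space $H$, a continuous vector-valued norm $\tilde\nu:H\to\Theta$, a closed affine hyperplane $\Omega\subseteq H$ and a minimizer $\bar z$ of $\tilde\nu$ on $\Omega$ such that

$$0\notin z^*\circ\partial^{\le}\tilde\nu(\bar z)+N(\bar z;\Omega)\qquad\text{for all }z^*\in Y^*\setminus\{0\}.$$

*Proof.* By Theorem 4.3, choose $\nu$, a strictly positive $y^*$ and $x^*$ as in (19). Take $\mathbf k\in\operatorname{int}\Theta$ with $y^*(\mathbf k)=1$. Choose $c_j\in[-\mathbf k,\mathbf k]\cap\ker y^*$ spanning a dense subspace of $\ker y^*$. On $H:=\mathbb R\times\ell_2\times\ell_2$, define the continuous vector-valued norm

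$$\tilde\nu(r,v,x):=\sum_{j\ge1}2^{-j-1}\big(|r+v_j|(\mathbf k+c_j)+|r-v_j|(\mathbf k-c_j)\big)+\nu(x).$$

Put $\ell(r,v,x):=r+x^*(x)$, $\Omega:=\ell^{-1}(1)$ and $\bar z:=(1,0,0)$. We have $y^*\circ\tilde\nu\ge\ell$, with equality at $\bar z$. Since $y^*$ is strictly positive, $\bar z$ is a minimizer on $\Omega$.

For $\|v\|\le1$, we have

$$\tilde\nu(1,v,x)=\mathbf k+\sum_j2^{-j}v_jc_j+\nu(x).$$

Since $\Theta$ is pointed, every $T\in\partial^{\le}\tilde\nu(\bar z)$ therefore satisfies

$$T\bar z=\mathbf k,\qquad T(0,\delta_j,0)=2^{-j}c_j,\qquad T(0,0,\cdot)\in\partial^{\le}\nu(0).$$

Now $N(\bar z;\Omega)=\mathbb R\ell$. If $z^*\circ T=\lambda\ell$, then $z^*(c_j)=0$ for all $j$ and $z^*(\mathbf k)=\lambda$, so $z^*=\lambda y^*$. For $z^*\ne0$, this gives $y^*\circ T(0,0,\cdot)=x^*$, contrary to (19). $\square$

# 6 Conclusions

For closed convex cones with a bounded base and nonempty relative interior, the Valadier property forces a weakly compact base exactly in the Banach spaces that contain no copy of $\ell_1$. Consequently, the approximation theorem of [1] does not extend to any solid cone with a bounded base in a nonreflexive Asplund space. Our argument uses the bounded base to obtain an order bounded minimizing sequence. We do not know whether the Valadier property also forces reflexivity for solid normal cones without a bounded base in spaces containing no copy of $\ell_1$.
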